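# Global minimization of the Tikhonov–Phillips functional for small parameters in the backward two-dimensional Navier–Stokes problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We recover the initial velocity of a two-dimensional Navier–Stokes flow from one snapshot with error $\delta$, using Tikhonov–Phillips regularization with a Sobolev penalty of order $0<s\le2$. The snapshot covers the whole domain or, on the torus with a steady analytic force, any open subset. Let the solution lie within an arbitrary distance $R$ of the a priori guess. For all sufficiently small $\alpha\ge\delta^2/R^2$ we prove that the functional has exactly one critical point within distance $5R$ of the guess, and that this point is the global minimizer. After a finite search whose size is independent of $\alpha$ and $\delta$, steepest descent with decreasing parameters computes it to accuracy $\varepsilon$ in $O(\alpha^{-1}\log(1/\varepsilon))$ steps. No source condition or tangential cone condition is used, and the viscosity and observation time are arbitrary. The constants are not explicit. In three dimensions the results hold for $1/2<s\le 2$ and small $R$, near a regular flow.

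## 1 Introduction

Consider an ill-posed equation $F(x)=y$ between Hilbert spaces $X$ and $Y$, with a solution $x_*$ and data satisfying $\|y^\delta-y\|\le\delta$. A standard way to stabilize it is to minimize

$$\Phi_\alpha(x)=\|F(x)-y^\delta\|^2+\alpha\|x-\bar x\|_X^2 . \tag{1}$$

The convergence theory [7] concerns global minimizers of (1), whereas a descent method finds critical points. For nonlinear $F$ the two may be unrelated.

Ramlau [20] closed this gap for sums of a linear and a bilinear operator. He proved convexity along rays from the minimizer, up to a distance of order $\sqrt\alpha$, and followed the minimizers by steepest descent while reducing $\alpha$. The method was extended in [21, 16, 22]. These results assume the source condition

$$x_*-\bar x\in\mathcal R(F'(x_*)^*) \tag{2}$$

with a small source element. The second-order condition of [12] replaces the smallness in the error estimates, but retains a source condition. Iterative regularization rests instead on the tangential cone condition [11]

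$$\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le\eta\,\|F(\tilde x)-F(x)\|,\qquad\eta<1, \tag{3}$$

on weaker conditions of convexity type [14], or on invariance of the range of $F'(x)$ [13]. For exponentially ill-posed problems (2) is a severe restriction, and (3) may be false.

We show that no such hypothesis is needed when the linear–bilinear structure is that of a parabolic state equation,

$$u'+Lu+B(u,u)=g,\qquad u(0)=x,\qquad F(x)=\mathcal O\,u(T), \tag{4}$$

with a suitable linear observation operator $\mathcal O$. The main example is the Navier–Stokes system. There, minimizing (1) is known as variational data assimilation, a method whose secondary minima are a familiar difficulty [18].

Uniqueness of the minimizer has been studied for Burgers' equation under conditions on the observation interval [23, 6]. Nickl and Titi [17] proved logarithmic stability for the two-dimensional periodic Navier–Stokes problem with observations on the whole torus. Klibanov and Yagola [15] obtained a globally convergent method for backward parabolic equations by replacing (1) with a Carleman-weighted functional of the whole trajectory. We know of no earlier description of the critical points of (1) for Navier–Stokes flows as $\alpha\to0$.

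Let $\|x_*-\bar x\|_X\le R$. Under assumptions (A1)–(A3) below we prove the following.

- For small $\alpha\ge\delta^2/R^2$, the global minimizer is the only critical point of $\Phi_\alpha$ in the ball of radius $5R$ about $\bar x$. A Polyak–Łojasiewicz inequality holds on this whole ball, with a constant within a factor two of the linear case (Theorem 2.5).
- The two-level iteration of [20], started from the best element of a fixed finite set, converges to this minimizer (Theorem 2.6).
- If the norm of $X$ is somewhat stronger, plain Landweber iteration converges from every starting value within distance $R$ of $\bar x$ whose residual is below a fixed threshold (Theorem 2.7).

Section 3 verifies the assumptions for two-dimensional flows with any $R$, and for three-dimensional flows with small $R$ near a regular solution. The thresholds depend on $R$ and on the equation, and our proof does not make them explicit. We make no claim about critical points outside the ball.

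The main idea is a comparison of exponents. Suppose that two trajectories differ by $e^{-\mu}$ at time $T$. Logarithmic convexity suggests that they differ by at most $e^{-\mu t/T}$ at time $t$, and that the relevant adjoint states grow at most like $e^{\mu t/T}$. The linearization error contains the difference twice and the adjoint state once, so the decay should prevail.

The classical convexity estimates [2, 3] do not justify this. An advection term distorts their exponents by a factor that grows exponentially with the size and duration of the flow. Section 3.1 shows that such a distortion can produce a large number of minimizers. Theorem 2.2 shows that for (4) the distortion disappears asymptotically.

## 2 Convergence of steepest descent for linear–bilinear evolution equations

### 2.1 Assumptions and linear estimates

Let $H$ and $Y$ be real Hilbert spaces; norms without index refer to them. Let $L$ be self-adjoint and positive definite on $H$ with compact inverse. Denote by $H_a$ the associated scale, with norms $\|v\|_a=\|L^{a/2}v\|$. We fix

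$$1\le\sigma<2,\qquad\sigma-1<s\le2,\qquad\kappa=\frac{(\sigma-s)_+}2<\frac12,\qquad\beta=\frac{s+1-\sigma}2>0 .$$

We take $X=H_s$, fix $\bar x\in X$ and $R>0$, and set $\mathcal B=\{x:\|x-\bar x\|_s\le5R\}$. Our assumptions are these.

**(A1)** $B$ is bilinear and symmetric, and for every permutation $(a_1,a_2,a_3)$ of $(\sigma,1,0)$,
$$|\langle B(u,v),w\rangle|\le C\|u\|_{a_1}\|v\|_{a_2}\|w\|_{a_3}.$$

**(A2)** $g\in L^\infty(0,T;H)$. For each $x\in\mathcal B$, equation (4) has a mild solution $u_x\in C([0,T];H)\cap C((0,T];H_\sigma)$, and $\|u_x(t)\|_\sigma\le Ct^{-\kappa}$ uniformly in $x$.

**(A3)** $\mathcal O:H\to Y$ is bounded. There are $\theta\in(0,1]$ and $0\le t_0<\theta T/2$ such that all differences $w=u_{\tilde x}-u_x$ with $x,\tilde x\in\mathcal B$ satisfy
$$\|w(T)\|\le C\|\mathcal Ow(T)\|^\theta\,\|w(T-t_0)\|^{1-\theta}.$$

For $\mathcal O=I$, (A3) holds with $\theta=1$ and $t_0=0$. The domain $D(F)$ consists of all $x\in X$ for which (4) has a solution of the kind described in (A2). Throughout,

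$$y=F(x_*),\qquad\|x_*-\bar x\|_s\le R,\qquad\|y^\delta-y\|\le\delta .$$

Constants and thresholds may depend on the equation and on $T,\mathcal O,s,\bar x,R$. They never depend on $x_*,y^\delta,\delta$ or $\alpha$.

We begin with standard facts about the linear equation

$$v'+Lv+N(t)v=0,\qquad\|N(t)\|_{H_1\to H}\le m(t):=M\min(t,T-t)^{-\kappa}, \tag{5}$$

with strongly measurable $N$.

**Lemma 2.1** *For every initial value $v(t')\in H$, equation (5) has a unique mild solution in $C([t',T];H)$ for which $(t-t')^{1/2}\|v(t)\|_1$ is bounded. It satisfies*

$$\|v(t)\|+(t-t')^{1/2}\|v(t)\|_1\le C\|v(t')\|, \tag{6}$$

*and, if $t'=0$,*

$$\|v(t)-e^{-tL}v(0)\|\le Ct^{1/2-\kappa}\|v(0)\|\qquad(t\le T/2). \tag{7}$$

*If $\|N(t)\|_{H_1\to H}\le Mt^{-\kappa}$, then also*

$$\|v(t)\|_\sigma\le C(t-t')^{-\sigma/2}\|v(t')\|. \tag{8}$$

**Proof:** We have $m\in L^q(0,T)$ for some $q>2$. Hölder's inequality gives

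$$\int_{t'}^t(t-\tau)^{-1/2}m(\tau)(\tau-t')^{-1/2}\,d\tau\le C(t-t')^{-1/q}.$$

Hence Duhamel's formula defines a contraction for the norm on the left of (6), on intervals of a fixed small length. Finitely many such intervals give (6). Inserting (6) into Duhamel's formula and using $\|e^{-tL}\|_{H\to H_a}\le Ct^{-a/2}$ gives (7) and (8). □

Since $Nv$ is locally bounded in $H$, solutions belong locally to $H^1(H)\cap L^2(H_2)$. This justifies the differentiations below.

Let $x,\tilde x\in\mathcal B$ and $h=\tilde x-x$. The difference $w=u_{\tilde x}-u_x$ solves (5) with $N=B(u_x+u_{\tilde x},\cdot)$. Put $N_x=2B(u_x,\cdot)$ and define $F'(x)h=\mathcal Ov(T)$, where $v$ solves (5) with $N=N_x$ and $v(0)=h$. We write

$$E(x,\tilde x)=F(\tilde x)-F(x)-F'(x)h .$$

For $p\in Y$ let $\varphi$ be the adjoint state,

$$-\varphi'+L\varphi+N_x(t)^\top\varphi=0,\qquad\varphi(T)=\mathcal O^*p .$$

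By (A1), $t\mapsto\varphi(T-t)$ also solves an equation of type (5). Differentiating $\langle v,\varphi\rangle$ and $\langle w,\varphi\rangle$, we obtain

$$\|F'(x)^*p\|_s=\|\varphi(0)\|_{-s},\qquad\langle E(x,\tilde x),p\rangle=-\int_0^T\langle B(w,w),\varphi\rangle\,dt . \tag{9}$$

The integrand is at most $C\|w\|_\sigma\|w\|\|\varphi\|_1$. Thus (6) and (8) give

$$\|F(\tilde x)-F(x)\|+\|F'(x)h\|\le C\|h\|,\qquad\|E(x,\tilde x)\|\le C\|h\|^2 . \tag{10}$$

In particular $F'$ is the Fréchet derivative of $F$.

Away from $t=0$, the functions $g-B(u_x,u_x)$ are uniformly bounded in $H$. Since $\sigma<2$, Duhamel's formula shows that the $u_x$ are uniformly Hölder continuous in $H_\sigma$ there. The coefficients of the equations for $w$ and $\varphi$ are therefore equicontinuous in $\mathcal L(H_1,H)$ on compact subintervals of $(0,T)$.

### 2.2 An asymptotic convexity property

For $N=0$ the following estimate holds with $C=1$ and $\eta=0$, by logarithmic convexity.

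**Theorem 2.2** *Consider a family of coefficients $N$ that satisfy the bound in (5) and are equicontinuous in $\mathcal L(H_1,H)$ on compact subintervals of $(0,T)$. For every $\eta>0$ there is $C$ such that all corresponding solutions satisfy*

$$e^{\lambda t}\|v(t)\|\le C\,e^{\eta\lambda\min(t,T-t)}\big(\|v(0)\|+e^{\lambda T}\|v(T)\|\big)\qquad(\lambda\ge0,\ 0\le t\le T). \tag{11}$$

**Proof:** We normalize $\|v(0)\|+e^{\lambda T}\|v(T)\|=1$.

*Step 1: the classical estimate* [2, 3]. Where $v\neq0$, set $\Lambda=\|v\|_1^2/\|v\|^2$ and $\ell=-\log\|v\|$. For every $\epsilon\in(0,1)$,

$$\Lambda'=-2\,\frac{\|(L-\Lambda)v\|^2+\langle Nv,(L-\Lambda)v\rangle}{\|v\|^2}\le\frac{m^2}2\Lambda,\qquad|\ell'-\Lambda|\le m\sqrt\Lambda\le\epsilon\Lambda+\frac{m^2}{4\epsilon}.$$

In particular $v$ never vanishes.

Let $t_1<t<t_2$, $\mu\ge0$ and $K_0=\exp(\frac12\int_{t_1}^{t_2}m^2)$. If $\Lambda(t)\ge\mu$, then $\Lambda\ge\mu/K_0$ on $(t_1,t)$. Otherwise $\Lambda\le K_0\mu$ on $(t,t_2)$. Integrating $\ell'$ in either case, we find for every $K>K_0$

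$$\|v(t)\|\le C\max\big\{e^{-\mu(t-t_1)/K}\|v(t_1)\|,\ e^{K\mu(t_2-t)}\|v(t_2)\|\big\}. \tag{12}$$

Apply this on $[0,T]$ with $\mu=K\lambda$ and combine it with (6). This gives a constant $c_0$ such that

$$e^{\lambda t}\|v(t)\|\le Ce^{c_0\lambda\min(t,T-t)}. \tag{13}$$

*Step 2: removal of the distortion.* We claim that for every $\eta>0$

$$e^{\lambda t}\|v(t)\|\le C_\eta e^{\eta\lambda}. \tag{14}$$

Otherwise there are $N_n,v_n,\lambda_n$ with $\max_te^{\lambda_nt}\|v_n(t)\|\ge ne^{\eta\lambda_n}$. By (13), $\lambda_n\to\infty$. We mostly omit the index $n$.

Set $\gamma(t)=t-\epsilon t(T-t)$ with $\epsilon=\min(2\eta/T^2,1/T)$, and let $t_n$ maximize $e^{\lambda\gamma(t)}\|v(t)\|$. The maximum is at least $ne^{\eta\lambda/2}$. By (13), $t_n\in[2d,T-2d]$ for large $n$, where $d=\eta/(4c_0)$.

Put $\mu=\lambda\gamma'(t_n)\in[0,2\lambda]$. Choose a smooth cutoff $0\le\chi\le1$ supported in $(-d,d)$ with $\chi(0)=1$, and define

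$$z(\tau)=\chi(t-t_n)\,e^{\mu(t-t_n)}\frac{v(t)}{\|v(t_n)\|},\qquad t=t_n+\lambda^{-1/2}\tau .$$

Since $\lambda(\gamma(t)-\gamma(t_n))=\mu(t-t_n)+\epsilon\tau^2$, the choice of $t_n$ implies

$$\|z(0)\|=1,\qquad\|z(\tau)\|\le e^{-\epsilon\tau^2}. \tag{15}$$

The same bound holds without the factor $\chi$. With the self-adjoint operator $A=\lambda^{-1/2}(L-\mu)$ we therefore have

$$z'+Az+\lambda^{-1/2}N(t)z\to0\quad\text{in }L^2(\mathbb R;H). \tag{16}$$

Next, $\lambda^{-1}\|f\|_1^2\le\lambda^{-1/2}\|Af\|\|f\|+2\|f\|^2$ for $f\in H_2$, and so

$$\lambda^{-1/2}\|f\|_1\le2\|f\|+\lambda^{-1/2}\|Af\|. \tag{17}$$

Let $m_0$ be the maximum of $m$ on $[d,T-d]$. As $z$ has compact support,

$$\|z'+Az\|_{L^2}^2=\|z'\|_{L^2}^2+\|Az\|_{L^2}^2 .$$

By (15)–(17), $z'$ and $Az$ are bounded in $L^2$, uniformly for large $n$. From $1=\|z(0)\|^2\le2\|z\|_{L^2}\|z'\|_{L^2}$ we get $\|z\|_{L^2}\ge c>0$.

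We now freeze the coefficient. By (15) and (17), on the support of $z$,

$$\lambda^{-1/2}\|(N(t)-N(t_n))z\|\le2\|N(t)-N(t_n)\|\,e^{-\epsilon\tau^2}+2m_0\lambda^{-1/2}\|Az\| .$$

The right side tends to zero in $L^2(d\tau)$, by equicontinuity and dominated convergence. Hence

$$f_n:=z'+Az+\lambda^{-1/2}N(t_n)z\to0\quad\text{in }L^2(\mathbb R;H).$$

As in the theory of autonomous equations [1], we complexify $H$ and take the Fourier transform in time. By self-adjointness of $A$ and (17),

$$|\xi|\,\|\hat z(\xi)\|\le\|(i\xi+A)\hat z(\xi)\|\le2m_0\|\hat z(\xi)\|+m_0\lambda^{-1/2}\|A\hat z(\xi)\|+\|\hat f_n(\xi)\| .$$

It follows that

$$\int_{|\xi|\ge2m_0+1}\|\hat z(\xi)\|^2\,d\xi\to0 . \tag{18}$$

Consider the scalar functions $k_n(\tau)=\int\langle z(\tau+\tau'),z(\tau')\rangle\,d\tau'$. They are uniformly Lipschitz and satisfy

$$|k_n(\tau)|\le Ce^{-\epsilon\tau^2/2},\qquad k_n(0)\ge c^2,\qquad\hat k_n=\|\hat z\|^2 .$$

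A subsequence converges uniformly and in $L^1$ to a function $k\neq0$ with Gaussian decay. Then $\hat k$ is entire, and by (18) it vanishes on a half-line. This contradiction proves (14).

*Step 3: the endpoints.* Fix $\eta\in(0,1)$. Choose a new $d<T/4$ so small that (12) holds with $K=1+\eta$ on $[0,2d]$ and on $[T-2d,T]$. By (14),

$$e^{\lambda t}\|v(t)\|\le Ce^{\eta d\lambda}\qquad(0\le t\le T).$$

This gives (11) on $[d,T-d]$.

For $t\le d$, apply (12) on $[0,2d]$ with $\mu=(1-\eta)\lambda/K$. After multiplication by $e^{\lambda t}$, its two terms are at most $Ce^{3\eta\lambda t}$ and $Ce^{-\eta\lambda(2d-t)+\eta d\lambda}\le C$.

For $t\ge T-d$, apply (12) on $[T-2d,T]$ with $\mu=K^2\lambda$. The two terms are now at most $C$ and $Ce^{(K^3-1)\lambda(T-t)}$.

We have obtained (11) with $7\eta$ in place of $\eta$, and $\eta$ was arbitrary. □

### 2.3 Estimates for the linearization error

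The next result takes the place of (2) and (3).

**Theorem 2.3** *Assume (A1)–(A3). There are $C$ and $\rho_1\in(0,1/e)$ with the following property. For $x,\tilde x\in\mathcal B$ put $h=\tilde x-x$ and $D=\|F(\tilde x)-F(x)\|$. Then for all $0<\rho\le\rho_1$ and $p\in Y$,*

$$\|h\|\le C|\log\rho|^{-s/2}\big(\|h\|_s+D/\rho\big), \tag{19}$$

$$|\langle E(x,\tilde x),p\rangle|\le C|\log\rho|^{-\beta}\big(\|h\|_s+D/\rho\big)^2\big(\|F'(x)^*p\|_s+\rho\|p\|\big). \tag{20}$$

Inequality (20) has the form of Federer's criterion for the reach of a set [8]. It says that the graph of $F/\rho$ over $\mathcal B$ becomes flat as $\rho\to0$. For the use of curvature bounds in nonlinear least squares see Chavent and Kunisch [4].

**Proof:** Put $\mu=|\log\rho|$, which we may assume to be large, and

$$\mathsf H=\|h\|_s+e^\mu D,\qquad\mathsf P=\|\varphi(0)\|_{-s}+e^{-\mu}\|p\| .$$

By (A3), $T_1:=T+2t_0/\theta<2T$. We can therefore fix $\eta\in(0,1)$ such that

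$$a=\frac{(1-\eta)^2}{T_1}\quad\text{and}\quad b=\frac{1+\eta}T\quad\text{satisfy}\quad2a>b .$$

*The difference of the states.* Apply (11) to $w$ with $\lambda=(1-\eta)\mu/T_1$, and set $Z=\|h\|+e^{\lambda T}\|w(T)\|$. Then $e^{\lambda T}\|w(T-t_0)\|\le Ce^{2\lambda t_0}Z$. By (A3) and Young's inequality,

$$e^{\lambda T}\|w(T)\|\le C(e^{\lambda T_1}D)^\theta Z^{1-\theta}\le\tfrac12Z+Ce^{(1-\eta)\mu}D .$$

Thus $Z\le C(\|h\|+\mu^{-s/2}e^\mu D)$, and (11) becomes

$$\|w(t)\|\le Ce^{-a\mu t}\big(\|h\|+\mu^{-s/2}e^\mu D\big). \tag{21}$$

Take $t=K/\mu$, with $K$ fixed so that $Ce^{-aK}\le1/4$ in (21). Since $s\le2$, we have $\|(e^{-tL}-I)h\|\le t^{s/2}\|h\|_s$. Together with (7) this gives

$$\|h\|\le\tfrac14\big(\|h\|+\mu^{-s/2}e^\mu D\big)+t^{s/2}\|h\|_s+Ct^{1/2-\kappa}\|h\| .$$

For large $\mu$ we conclude that $\|h\|\le C\mu^{-s/2}\mathsf H$, which is (19). Insert this into (21), and use (8) with $t'=(t-1/\mu)_+$. The result is

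$$\|w(t)\|\,\|w(t)\|_\sigma\le C\big(t^{-\sigma/2}+\mu^{\sigma/2}\big)\mu^{-s}e^{-2a\mu t}\,\mathsf H^2 . \tag{22}$$

*The adjoint state.* Apply (11) to $\varphi(T-\cdot)$ with $\lambda=\mu/T$. Then use (6) over a time interval of length $\min(1/\mu,T-t)$. This gives

$$\|\varphi(t)\|_1\le C\big((T-t)^{-1/2}+\mu^{1/2}\big)e^{b\mu t}\big(\|\varphi(0)\|+e^{-\mu}\|p\|\big). \tag{23}$$

Splitting the spectrum of $L$ at any $k>0$, we have

$$\|\varphi(0)\|\le k^{-1/2}\|\varphi(0)\|_1+k^{s/2}\|\varphi(0)\|_{-s}. \tag{24}$$

Let $k$ be a large fixed multiple of $\mu$. Then (23) at $t=0$ and (24) yield $\|\varphi(0)\|\le C\mu^{s/2}\mathsf P$. The last factor in (23) is thus at most $C\mu^{s/2}\mathsf P$.

*Conclusion.* By (9), (A1), (22) and (23),

$$|\langle E,p\rangle|\le C\mu^{-s/2}\,\mathsf H^2\mathsf P\int_0^T\big(t^{-\sigma/2}+\mu^{\sigma/2}\big)\big((T-t)^{-1/2}+\mu^{1/2}\big)e^{-(2a-b)\mu t}\,dt .$$

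The integral is $O(\mu^{(\sigma-1)/2})$, and (20) follows. □

Whenever $D\le2\rho$, (20) simplifies to

$$|\langle E(x,\tilde x),p\rangle|\le\psi(\rho)\big(\|F'(x)^*p\|_s+\rho\|p\|\big),\qquad\psi(\rho):=C_1|\log\rho|^{-\beta}. \tag{25}$$

Fix $\rho_2\le\rho_1$ with $\psi(\rho_2)\le1/4$. For $\alpha\ge0$ we denote half the gradient of $\Phi_\alpha$ in $X$ by

$$G_\alpha(x)=F'(x)^*(F(x)-y^\delta)+\alpha(x-\bar x).$$

**Proposition 2.4** *Assume (A1)–(A3). Let $x\in\mathcal B$ and $\rho=\|F(x)-y^\delta\|$. If $4\delta<\rho\le\rho_2$, then*

$$\langle G_0(x),x-x_*\rangle_s\ge\tfrac12\rho^2-\psi(\rho)\|G_0(x)\|_s . \tag{26}$$

*For every value of $\rho$,*

$$\rho^2\le C\big(\|G_0(x)\|_s+\delta^2\big). \tag{27}$$

**Proof:** We may assume $\rho>4\delta$. With $p=F(x)-y^\delta$ we then have

$$\langle p,F(x)-y\rangle\ge\tfrac34\rho^2,\qquad\tfrac34\rho\le\|F(x)-y\|\le\tfrac54\rho .$$

Let $\rho\le\rho_2$. The identity $F'(x)(x-x_*)=F(x)-y+E(x,x_*)$ and (25) give (26), and (26) implies (27).

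Now let $\rho>\rho_2$. Since $\rho\le\frac43\|F(x)-y\|\le C$, it suffices to bound $\|G_0(x)\|_s=\|\varphi(0)\|_{-s}$ from below. For $w=u_x-u_{x_*}$ we have

$$\langle\varphi(T),w(T)\rangle\ge\tfrac34\rho_2^2,\qquad\|w(T)\|_1+\|\varphi(T)\|\le C .$$

By (7) and $\|(e^{-tL}-I)w(T)\|\le Ct^{1/2}$,

$$|\langle\varphi(T-t)-\varphi(T),w(T)\rangle|\le Ct^{1/2-\kappa}\qquad(t\le T/2).$$

Hence $\|\varphi(T-t_1)\|\ge c>0$ for a fixed small $t_1>0$. Theorem 2.2 with $\eta=1/2$ gives

$$c\le Ce^{-\lambda t_1/2}\big(1+e^{\lambda T}\|\varphi(0)\|\big).$$

A large fixed $\lambda$ yields $\|\varphi(0)\|\ge c'>0$. Finally $\|\varphi(0)\|_1\le C$ by (6), so (24) with a large fixed $k$ bounds $\|\varphi(0)\|_{-s}$ from below. □

### 2.4 The critical points of the Tikhonov–Phillips functional

We come to the main result.

**Theorem 2.5** *Assume (A1)–(A3). There is $\alpha_0\in(0,1)$ such that the following holds whenever $0<\alpha\le\alpha_0$ and $\delta^2\le R^2\alpha$.*

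1. *$\Phi_\alpha$ has a unique global minimizer $x_\alpha^\delta$ on $D(F)$. It lies in $\mathcal B$ and is the only critical point in $\mathcal B$.*
2. *For all $x\in\mathcal B$,*
$$\frac\alpha2\|x-x_\alpha^\delta\|_s^2\le\Phi_\alpha(x)-\Phi_\alpha(x_\alpha^\delta)\le\frac2\alpha\|G_\alpha(x)\|_s^2 . \tag{28}$$
3. *$\|x_\alpha^\delta-x_*\|\le C|\log\alpha|^{-s/2}$.*

The right inequality in (28) is the Polyak–Łojasiewicz inequality [19]. For linear $F$, (28) holds with the factors $2$ omitted.

**Proof:** The ball $\mathcal B$ is compact in $H$. By (10), $\Phi_\alpha$ is lower semicontinuous on it for the norm of $H$. Let $x_\alpha^\delta$ minimize $\Phi_\alpha$ over $\mathcal B$.

We have $\Phi_\alpha(x_*)\le2R^2\alpha$. Every $x\in D(F)$ with $\Phi_\alpha(x)\le\Phi_\alpha(x_*)$ therefore satisfies $\|x-\bar x\|_s\le\sqrt2R$. So $x_\alpha^\delta$ is a global minimizer on $D(F)$ and an interior point of $\mathcal B$. In particular $G_\alpha(x_\alpha^\delta)=0$.

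By (27) and $\|G_0(x)\|_s\le\|G_\alpha(x)\|_s+5R\alpha$, there is a constant $K\ge1$ with

$$\Phi_\alpha(x)\le K\big(\|G_\alpha(x)\|_s+\alpha\big)\qquad(x\in\mathcal B). \tag{29}$$

If $\|G_\alpha(x)\|_s\ge K\alpha$, then (29) gives $\Phi_\alpha(x)\le2\|G_\alpha(x)\|_s^2/\alpha$. The right inequality in (28) follows in this case.

Suppose now that $\|G_\alpha(x)\|_s<K\alpha$, and put $p=F(x)-y^\delta$. By (29), $\|p\|^2\le2K^2\alpha$, and hence

$$\|F'(x)^*p\|_s+\sqrt\alpha\,\|p\|\le C\alpha .$$

For $\tilde x=x+h\in\mathcal B$ set $Q=\|F(\tilde x)-F(x)\|^2+\alpha\|h\|_s^2$. Expanding the squares gives the identity

$$\Phi_\alpha(\tilde x)-\Phi_\alpha(x)=2\langle G_\alpha(x),h\rangle_s+Q+2\langle E(x,\tilde x),p\rangle . \tag{30}$$

Estimate (20) with $\rho=\sqrt\alpha$ shows that $|\langle E,p\rangle|\le C|\log\alpha|^{-\beta}Q$. We choose $\alpha_0\le\rho_1^2$ so small that this is at most $Q/4$. Then

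$$\Phi_\alpha(\tilde x)-\Phi_\alpha(x)\ge2\langle G_\alpha(x),h\rangle_s+\frac\alpha2\|h\|_s^2\ge-\frac2\alpha\|G_\alpha(x)\|_s^2 . \tag{31}$$

Taking $\tilde x=x_\alpha^\delta$ completes the right inequality in (28). Taking $x=x_\alpha^\delta$ in the first inequality of (31) gives the left one. Assertion 1 follows from (28).

For assertion 3, apply (19) with $\rho=\sqrt\alpha$ and use $\|F(x_\alpha^\delta)-y\|\le3R\sqrt\alpha$. □

### 2.5 A global minimization process

A step of steepest descent is the map $x\mapsto x-\omega G_\alpha(x)$. It requires one solution of (4), one solution of the adjoint equation, and one application of $L^{-s}$.

Let $0\le\alpha\le1$ and $\delta\le R$. By (10), the last two terms of (30) are at most $\Gamma\|h\|_s^2$ for all $x,\tilde x\in\mathcal B$, with a constant $\Gamma\ge1$. We fix a step size $\omega>0$, independent of $\alpha$ and $\delta$, such that on $\mathcal B$

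$$\omega\Gamma\le1,\qquad\omega\|G_\alpha\|_s\le R,\qquad\omega\|F'\|^2\le\tfrac14 .$$

If $\|x-\bar x\|_s\le4R$, the next iterate lies in $\mathcal B$, and (30) gives

$$\Phi_\alpha(x-\omega G_\alpha(x))\le\Phi_\alpha(x)-\omega\|G_\alpha(x)\|_s^2 . \tag{32}$$

By compactness and (10), the ball $\|x-\bar x\|_s\le R$ contains a finite set $\mathcal S$ such that every $x$ in this ball satisfies $\|F(x)-F(x')\|\le R\sqrt{\alpha_0}$ for some $x'\in\mathcal S$. This set does not depend on $y^\delta$, $\delta$ or $\alpha$. Apart from its first line, the following scheme is a version of the algorithm ITP/SD of [20].

- Start from an element of $\mathcal S$ with the smallest residual.
- Set $\alpha_j=\max(2^{-j}\alpha_0,\alpha)$.
- For $j=0,1,\dots$, as long as $\alpha_j>\alpha$, perform $\lceil4/(\omega\alpha_j)\rceil$ steps of steepest descent for $\Phi_{\alpha_j}$.
- Call the result $x_0$ and continue with $x_{k+1}=x_k-\omega G_\alpha(x_k)$.

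**Theorem 2.6** *Under the conditions of Theorem 2.5, the scheme reaches $x_0$ after at most $10/(\omega\alpha)$ steps, and*

$$\|x_k-x_\alpha^\delta\|_s^2\le12R^2\,(1-\omega\alpha/2)^k .$$

**Proof:** We show that stage $j$ begins at a point with $\Phi_{\alpha_j}\le6R^2\alpha_j$. This is true for $j=0$, since the initial residual is at most $R\sqrt{\alpha_0}+\delta\le2R\sqrt{\alpha_0}$.

Assume it for some $j$. By (32), all iterates of this stage stay within distance $\sqrt6R$ of $\bar x$. By (28) and (32), each step multiplies $\Phi_{\alpha_j}-\min\Phi_{\alpha_j}$ by at most $1-\omega\alpha_j/2$. At the end of the stage,

$$\Phi_{\alpha_{j+1}}\le\Phi_{\alpha_j}\le(2+6e^{-2})R^2\alpha_j\le6R^2\alpha_{j+1}.$$

The same contraction in the final stage, combined with the left inequality in (28), gives the error bound. The number of earlier steps is at most $\sum_{\alpha_j>\alpha}5/(\omega\alpha_j)\le10/(\omega\alpha)$. □

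For $s>\sigma$ one can dispense with both the penalty and the outer iteration.

**Theorem 2.7** *Assume (A1)–(A3) and $s>\sigma$. There is $\rho_*>0$ with the following property. Let $\|x_0-\bar x\|_s\le R$, $\|F(x_0)-y^\delta\|\le\rho_*$ and $\delta\le\rho_*$. Stop the Landweber iteration $x_{k+1}=x_k-\omega G_0(x_k)$ at the first index $k_*$ with residual at most $4\delta$. Then the iterates stay in $\mathcal B$. For $\delta>0$,*

$$k_*\le C\delta^{-2},\qquad\|x_{k_*}-x_*\|\le C|\log\delta|^{-s/2}.$$

*For $\delta=0$, the iteration either stops at $x_*$ or converges to $x_*$ in $X$.*

**Proof:** Since $2\beta>1$, we can choose $\rho_*\le\min(\rho_2,R)$ with

$$16\sum_{j\ge0}\psi(2^{-j}\rho_*)^2\le5R^2 .$$

Write $r_k=\|F(x_k)-y^\delta\|$, $g_k=\|G_0(x_k)\|_s$ and $\psi_k=\psi(r_k)$.

Suppose that $k<k_*$ and $\|x_j-x_*\|_s\le3R$ for all $j\le k$. Then (32) gives $\omega g_j^2\le r_j^2-r_{j+1}^2$ for these $j$. We also have

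$$\psi_kg_k\le\tfrac18r_k^2+2\psi_k^2g_k^2/r_k^2,\qquad\omega g_k^2\le\tfrac14r_k^2 . \tag{33}$$

From (26) we therefore obtain

$$\|x_{k+1}-x_*\|_s^2\le\|x_k-x_*\|_s^2-\frac\omega2r_k^2+4\psi_k^2\,\frac{r_k^2-r_{k+1}^2}{r_k^2}.$$

Over the indices with $2^{-j-1}\rho_*<r_k\le2^{-j}\rho_*$, the last fractions sum to at most $4$. Consequently

$$\|x_{k+1}-x_*\|_s^2+\frac\omega2\sum_{j\le k}r_j^2\le4R^2+5R^2 .$$

This closes the induction and bounds $k_*$. The error estimate is (19) with $\rho=\delta$.

Let $\delta=0$. If the iteration stops, it stops at $x_*$ by (19). Otherwise $\sum r_j^2<\infty$. By (19), $x_k\to x_*$ in $H$, and hence weakly in $X$. We finish along the lines of [11]. For $j\le l$,

$$F'(x_j)(x_l-x_*)=F(x_l)-y-E(x_j,x_l)+E(x_j,x_*).$$

Thus (25) gives, for $k<l$,

$$|\langle x_l-x_k,x_l-x_*\rangle_s|\le\omega\sum_{j\ge k}\big(2r_j^2+2\psi_jg_j\big).$$

The series converges by (33) and the summation above. Now write

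$$\|x_l-x_*\|_s^2=\langle x_k-x_*,x_l-x_*\rangle_s+\langle x_l-x_k,x_l-x_*\rangle_s ,$$

and let first $l$ and then $k$ tend to infinity. □

## 3 Examples

The first example shows that Theorem 2.5 is not a consequence of injectivity and smoothing alone. The second treats the Navier–Stokes equations.

### 3.1 A model problem with many minimizers

Let $H=Y=\ell^2\times\ell^2$, $\mathcal O=I$, $T=1$, and $\|(p,q)\|_s^2=\sum_nn^s(p_n^2+q_n^2)$. Consider

$$p_n'+np_n=0,\qquad q_n'+n\,c(t)\,q_n=p_n^2\qquad(n\ge1).$$

For $c\equiv1$ the assumptions of Section 2 hold. Let instead $c$ be smooth and positive, with $\int_0^1c=1$ and $c=3$ on $[0,1/5]$. Then

$$F(p,q)_n=e^{-n}\big(p_n,\ q_n+J_np_n^2\big),\qquad J_n=\int_0^1e^{\,n\int_0^t(c-2)}\,dt\ge\frac{e^{n/5}-1}n .$$

This is a compact and injective sum of a linear and a bilinear operator. Every $F'(x)$ is injective and has dense range.

Take $x_*=\bar x=0$, $R=1$ and $\alpha=\delta^2=e^{-2N}$. Let $y^\delta$ have the entries $\delta/\sqrt N$ in the positions $q_1,\dots,q_N$, and zeros elsewhere. The functional splits into blocks. For $n\le N$ put $k=e^{N-n}$. Minimizing the $n$-th block of $\Phi_\alpha/\alpha$ over $q_n$ leaves

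$$(k^2+n^s)\,p_n^2+\frac{n^s}{k^2+n^s}\big(kJ_np_n^2-N^{-1/2}\big)^2 .$$

This even quartic has two minimizers if $2n^skJ_nN^{-1/2}>(k^2+n^s)^2$. For large $N$ the inequality holds whenever $0.95N\le n\le N$, since then $k^3\le e^{0.15N}$ and $J_n\ge e^{0.19N}/(2N)$.

Hence $\Phi_\alpha$ has at least $2^{N/20}$ global minimizers. All of them lie in the unit ball, because $\Phi_\alpha(0)=\alpha$. Their number grows at least like a power of $1/\alpha$. In terms of the proof of Theorem 2.3, the adjoint rate near $t=0$ is three times the rate of $p_n$, so the comparison $2a>b$ fails.

### 3.2 An application from fluid dynamics

Let $d\in\{2,3\}$. Let $\Omega$ be the torus $\mathbb T^d$, with fields of mean zero, or a smooth bounded domain with no-slip boundary conditions. Consider

$$\partial_tu-\nu\Delta u+(u\cdot\nabla)u+\nabla\pi=g,\qquad\nabla\cdot u=0,\qquad u(0)=x .$$

Here $H$ is the usual space of solenoidal $L^2$ fields, with orthogonal projection $\Pi$, and

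$$L=-\nu\Pi\Delta,\qquad B(u,v)=\tfrac12\Pi\big((u\cdot\nabla)v+(v\cdot\nabla)u\big).$$

The data are $F(x)=u(T)|_{\Omega_0}\in L^2(\Omega_0)^d$, in one of two settings:

- $\Omega_0=\Omega$ and $g\in L^\infty(0,T;H)$;
- $\Omega=\mathbb T^d$, $\Omega_0$ is any nonempty open set, and $g\in H$ is real analytic and independent of time.

**Theorem 3.1** *Let $\nu,T>0$ and $d/2-1<s\le2$. If $d=2$, let $\bar x\in H_s$ and $R>0$ be arbitrary. If $d=3$, assume that $\bar x\in D(F)$ and that $R$ is sufficiently small. Then the conclusions of Theorems 2.5 and 2.6 hold in both settings. If $s>d/2$, so do those of Theorem 2.7.*

**Proof:** Choose $d/2<\sigma<\min(2,s+1)$, with $\sigma<s$ if $s>d/2$.

*(A1).* For $0\le a\le2$, $H_a$ embeds into $H^a(\Omega)^d$ [5]. By Sobolev's inequalities, $\int(u\cdot\nabla v)\cdot w$ is bounded for the index triples $(\sigma,1,0)$, $(0,1,\sigma)$ and $(1,\sigma,0)$. Its antisymmetry in $v,w$ gives the other three permutations.

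*(A2).* Put $\kappa'=(1-s)_+/2$. We use the contraction argument of Fujita and Kato [10] in the norm

$$\sup_t\big(t^\kappa\|u(t)\|_\sigma+t^{\kappa'}\|u(t)\|_1\big).$$

By (A1), the quadratic Duhamel term gains the factors $t^{1-\sigma/2-\kappa'}$ and $t^{1/2-\kappa}$ in the two parts of this norm. Both exponents are positive. So (A2) holds on a short interval, uniformly on bounded sets, with Lipschitz dependence on $x$.

For $d=2$, solutions with bounded data in $H_1$ stay bounded in $H_1$ up to time $T$ [5]. Restarting the local argument with $s=1$ gives the bound in $H_\sigma$. For $d=3$, finitely many restarts along $u_{\bar x}$ give (A2) for small $R$.

*(A3).* Only the second setting needs an argument. Write $|D|=(-\Delta)^{1/2}$. Foias and Temam [9] proved that a periodic solution with analytic force, which is bounded in $H_1$ on a time interval, is analytic in space on each later subinterval. The radius and the analytic norm are controlled by the $H_1$ bound, $g$, $\nu$ and the two intervals. Thus there is $r>0$ with

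$$\|e^{r|D|}u_x(t)\|_\sigma\le C\qquad(x\in\mathcal B,\ T/2\le t\le T).$$

Fix any $t_0\in(0,T/2)$ and set $r(t)=r(t-T+t_0)/t_0$. Let $N=B(u_x+u_{\tilde x},\cdot)$. The Fourier weights $e^{r(t)|k|}$ are submultiplicative. Hence

$$\tilde N(t)=e^{r(t)|D|}N(t)e^{-r(t)|D|}-\frac r{t_0}|D|$$

is uniformly bounded from $H_1$ to $H$ on $[T-t_0,T]$.

Let $\tilde w$ solve (5) with this coefficient and initial value $w(T-t_0)$. By uniqueness, $e^{-r(t)|D|}\tilde w=w$. Thus (6) gives

$$\|e^{r|D|}w(T)\|\le C(t_0)\,\|w(T-t_0)\|. \tag{34}$$

We combine this with the classical propagation of smallness,

$$\|v\|\le C\|v\|_{L^2(\Omega_0)}^\theta\|e^{r|D|}v\|^{1-\theta},\qquad\theta=\theta(r,\Omega_0)>0 . \tag{35}$$

To see (35), note that $v$ extends holomorphically to the tube of radius $r/2$, where it is bounded by $C\|e^{r|D|}v\|$. Apply the two-constants theorem on the complexified lines through the centre of a ball contained in $\Omega_0$. Then interpolate the maximum norm on that ball between $L^2$ and $C^1$.

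The exponent $\theta$ does not depend on $t_0$. We may therefore choose $t_0<\theta T/2$, and (34) and (35) give (A3). □

**Remark 3.2**

1. *The source condition fails for most solutions.* We have $F'(x)^*p=L^{-s}\varphi(0)\in H_{2s+1}$. Thus (2) can hold only on a meagre set of solutions, whereas Theorem 3.1 covers the whole ball $\|x_*-\bar x\|_s\le R$.

2. *The cone condition can fail.* Take $\Omega_0=\Omega=\mathbb T^2$ and $g=0$, so that $F$ is analytic near $0$. Let $h_n$ have the stream function $\cos(n\xi_1)+\cos(n\xi_1+\xi_2)$. At second order, the vorticity equation is forced by
$$\pm\tfrac n2e^{-\nu(2n^2+1)t}\big(\cos\xi_2-\cos(2n\xi_1+\xi_2)\big).$$
The mode $\cos\xi_2$ shows that $\|F''(0)(h_n,h_n)\|\ge c/n$. For $x_n=e^{-n}h_n\to0$ and large $n$, Taylor's formula gives
$$\|F(x_n)\|\ge c'e^{-2n}/n,\qquad\|F'(0)x_n\|\le Ce^{-\nu n^2T}.$$
So (3) fails in every neighbourhood of $0$, for every $\eta<1$.

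3. *The rate cannot be improved in general.* With $\alpha=\delta^2/R^2$, Theorem 2.5 gives the error $O(|\log\delta|^{-s/2})$. On the torus with $g=0$ and $\bar x=0$, consider the shear flows $\pm c_n(\sin n\xi_2,0)$ of norm $R$ in $H_s$. They evolve linearly. For a suitable $n$ with $n^2\asymp|\log\delta|$, both are compatible with the data $y^\delta=0$. Their distance in $H$ is of order $|\log\delta|^{-s/2}$, so no method has a better worst-case order on the ball. Lower bounds of this type are known; compare [17].
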